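# An Anytime Johnson–Lindenstrauss Lemma with Optimal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dimension reduction for a stream of Euclidean points of unknown length, where each point receives a permanent image on arrival. We give a randomized algorithm that preserves all pairwise distances up to a factor $1\pm\varepsilon$ and uses only the first $2^{O(1/\sqrt\varepsilon)}\log j$ coordinates for the $j$-th point. Up to the constant in the exponent, this is optimal in both parameters, even when the whole sequence is known in advance. The two bounds determine the dimension of prioritized Johnson–Lindenstrauss embeddings and settle a question of Elkin, Filtser and Neiman. The algorithm is a divide-and-conquer network of random projections. It rests on an extension theorem for near-isometries that confines all but a small fraction of every squared distance to a space of controlled dimension.

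## 1 Introduction

**Dimension reduction.** The Johnson–Lindenstrauss (JL) lemma maps $n$ Euclidean points into $O(\varepsilon^{-2}\log n)$ dimensions while preserving distances up to $1\pm\varepsilon$ (Johnson and Lindenstrauss, 1984). It is a standard preprocessing step in learning, and its dimension is optimal (Larsen and Nelson, 2017). However, it gives every point the same number of coordinates, and it needs a bound on $n$ before the first point is embedded.

**Priorities and streams.** Embedding tables for words or products often give different dimensions to different items, according to a ranking (Baevski and Auli, 2019; Ginart et al., 2021). Such tables also grow, and one would like to add items without recomputing the stored vectors. These two needs suggest the same requirement: the $j$-th point should be supported on the first $\beta(j)$ coordinates, where $\beta$ does not depend on the total number of points. An embedding with this property is called *prioritized* (Elkin et al., 2015). We call it *anytime* if, in addition, each image is fixed before the later points are seen.

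**Motivation and contribution.** Elkin, Filtser and Neiman asked whether distortion $1+\varepsilon$ is possible with $\beta(j)=\operatorname{polylog} j$. The question appears as Open Problem 2 of Mahabadi et al. (2018); see also Elkin and Neiman (2019). The best one could hope for is $\beta(j)=O_\varepsilon(\log j)$, which is what the first $j$ points need on their own. We achieve this bound with an anytime algorithm and find its dependence on $\varepsilon$. That dependence is exponential in $1/\sqrt\varepsilon$, so no bound of the form $\operatorname{poly}(1/\varepsilon,\log j)$ is possible.

**Related work.** The best published bounds that we know of are due to Mahabadi et al. (2018), and they are offline. One gives distortion $O(\log\log j)$ on the first $j$ points with dimension $O(\log^{3+\varepsilon}j)$. Another gives distortion $(3+\varepsilon)^k$ with dimension $O_\varepsilon(\log j\,\log^{1/k}n)$. We borrow their idea of projecting rapidly growing prefixes and extending each projection into extra dimensions. They also showed that extending a map of distortion $1+\alpha$ can force distortion $1+\Omega(1/\log^2(1/\alpha))$. The same relation between accuracies underlies our exponent.

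Filtser et al. (2019) used the terminal embeddings of Narayanan and Nelson (2019) to obtain prioritized distance *labels* of size $O(\varepsilon^{-2}\log j)$. Our lower bound separates such labels from Euclidean embeddings. Online embeddings of general metrics were studied by Indyk et al. (2010) and Bhore et al. (2023).

Several of our tools have earlier sources. Treating Lipschitz extension by duality goes back at least to Ball (1992). Zaichyk et al. (2019) compute multi-point Kirszbraun extensions by weighting the constraints and solving a Laplace problem; we use this reduction with signed and complex weights. Analytic continuation in the conductances is classical in the theory of composites (Golden and Papanicolaou, 1983). Moving between two configurations through extra dimensions is the device of Bezdek and Connelly (2002), and realizing a leftover metric in rounds is in the spirit of Nash (1954). The doubling step in our lower bound adapts an argument from the theory of twisted sums (Enflo et al., 1975; see also Kalton, 2003).

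**Main results.** Theorem 3.5 gives an anytime algorithm with

$$\beta(j)\le 2^{C/\sqrt\varepsilon}\log j\qquad (j\ge2).$$

On every fixed sequence, finite or infinite, it preserves all distances simultaneously with probability at least $1-\varepsilon$. In particular, every sequence has a prioritized embedding of this dimension.

Theorem 4.1 shows that any prioritized dimension valid for all finite sequences satisfies

$$\beta(j)\ge c\min\{j,\;2^{c/\sqrt\varepsilon}\log j\}.$$

Here $c,C>0$ are absolute constants. Since $j$ coordinates always suffice, the bounds match for all $j$ and $\varepsilon$, up to these constants.

## 2 Formal setup

**Embeddings.** Logarithms are to base 2. We identify $\mathbb R^m$ with the first $m$ coordinates of $\ell_2$. When a pair of points $x,x'$ is understood, $\Delta F$ means $F(x)-F(x')$. A map $F$ is an *$\varepsilon$-embedding* if, for all pairs,

$$(1-\varepsilon)\|\Delta x\|^2\le\|\Delta F\|^2\le(1+\varepsilon)\|\Delta x\|^2 .$$

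Two maps $f,g$ on the same set are *$\alpha$-close* if, for all pairs, each of $\|\Delta f\|^2$ and $\|\Delta g\|^2$ is at most $1+\alpha$ times the other. Their target spaces may differ.

**Kirszbraun theorem.** A Lipschitz map from a subset of one Hilbert space into another extends to the whole space with the same Lipschitz constant (Kirszbraun, 1934).

**Random projections.** Let $G$ have $m$ rows and independent uniform entries in $\{\pm m^{-1/2}\}$. For a unit vector $x$ and $0<\xi<1$, Achlioptas (2003) shows that

$$\Pr\big[\,|\|Gx\|^2-1|>\xi\,\big]\le 2e^{-m\xi^2/12}. \tag{1}$$

**Embedding problem.** A sequence $x_1,x_2,\dots$ in a Hilbert space is fixed independently of the algorithm's randomness. After seeing $x_1,\dots,x_j$, the algorithm outputs $y_j\in\mathbb R^{\beta(j)}$. It succeeds if $x_j\mapsto y_j$ is an $\varepsilon$-embedding.

We can translate the first point to $0$ and run Gram–Schmidt in order of arrival. This is an online operation that preserves distances. Applied to the input, it lets us assume $x_1=0$ and $x_j\in\mathbb R^j$. Applied to the output, it shows that we only need to bound the dimension of the affine span of $y_1,\dots,y_j$.

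## 3 Embedding algorithm

**Overview.** Let $n_k=2^{2^k}$. A natural scheme projects the first $n_k$ points, extends the projection using new coordinates, and passes the new coordinates to stage $k+1$. Its errors add up over unboundedly many stages. Making them summable requires ever more accurate projections, and then the dimension is no longer $O(\log j)$.

We instead bisect the range of $k$. Consider a block of $2^b$ coordinates that are zero until time $n_a$. If $b-a$ is bounded, the block already meets the requirement. Otherwise we split it into blocks whose gap is half as large. Part of the gap pays for projections whose error is exponentially small in $b-a$, so the total error is a geometric series.

This recursion needs extensions whose dimension is controlled. Section 3.1 constructs them, at the price of letting a small fraction of each squared distance leak into $\ell_2$. Section 3.2 builds the recursion and embeds the leaked part in further rounds.

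### 3.1 Extension with a small leak

**Problem statement.** We are given a finite set $A\subset\mathbb R^M$ and a near-isometry $f:A\to\mathbb R^m$. We seek a near-isometry of $\mathbb R^M$ with three components: a *head* in $\mathbb R^m$, a *rest* in $\mathbb R^M$ that vanishes on $A$, and a small *leak* in $\ell_2$. Their values at $x\in A$ must depend only on $x$ and $f(x)$. This last requirement is what allows online use.

**Theorem 3.1.** *Let $\eta,\gamma\in(0,1]$, $\kappa=e^{-\gamma}$ and $0<\alpha\le2^{-C_0/(\gamma\sqrt\eta)}$, where $C_0=2\cdot10^5$. Let $A\subset\mathbb R^M$ be finite and nonempty, and let $f:A\to\mathbb R^m$ be $\alpha$-close to the identity. Then there are maps $F:\mathbb R^M\to\mathbb R^m$, $R:\mathbb R^M\to\mathbb R^M$ and $H:\mathbb R^M\to\ell_2$ such that:*

1. *$F(x)=\sqrt\kappa f(x)$, $R(x)=0$ and $H(x)=\sqrt{1-\kappa}\,x$ for $x\in A$;*
2. *$F\oplus R\oplus H$ is an $\eta$-embedding of $\mathbb R^M$;*
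3. *$\|\Delta H\|^2\le(\eta+2\gamma)\|\Delta x\|^2$ for all pairs.*

**Laplace's problem.** Fix a finite set $X\supseteq A$, and let $V_0$ be the space of functions on $X$ that vanish on $A$. A *form* is a real or complex symmetric bilinear form $Z$ on functions on $X$. We apply it to vector-valued functions by summing over coordinates, and write $Z(h)=Z(h,h)$.

Call $Z$ *regular* if it is nondegenerate on $V_0$. Each map $g$ on $A$ then has a unique *harmonic* extension $h$, defined by $Z(h,\phi)=0$ for all $\phi$ vanishing on $A$. Put

$$E_Z(g,g')=Z(h,h'),\qquad E_Z(g)=E_Z(g,g),$$

where $h'$ is any extension of $g'$. This is symmetric and bilinear in $(g,g')$. Any $Z$ whose real part is positive definite on $V_0$ is regular. For real $g$, taking $h'=\bar h$ gives

$$E_Z(g)=Z(\operatorname{Re}h)+Z(\operatorname{Im}h). \tag{2}$$

If $Z$ is real and positive definite on $V_0$, then $E_Z(g)$ is the minimum of $Z$ over real extensions of $g$. On such forms, $E_Z(g)$ is therefore monotone and superadditive in $Z$.

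For weights $w$ on the unordered pairs of $X$, let

$$Q_w(h)=\sum_{\{x,y\}}w_{xy}\|h(x)-h(y)\|^2,$$

extended bilinearly, and abbreviate $E_{Q_w}$ to $E_w$. If $w>0$ and $f,g$ are $\alpha$-close on $A$, then

$$|E_w(f)-E_w(g)|\le\alpha\min\{E_w(f),E_w(g)\}. \tag{3}$$

Indeed, extend the map $g(x)\mapsto f(x)$ by Kirszbraun's theorem and compose it with the minimizer for $g$. This gives $E_w(f)\le(1+\alpha)E_w(g)$, and the roles of $f$ and $g$ can be exchanged.

**Analysis.** Lower bounds on distances lead to negative weights, so we first extend (3) to signed weights. Call $(w,v)$ *admissible* if $v>0$, $|w|\le v$ entrywise, and $Q_w$ is positive semidefinite on $V_0$. Sums and positive multiples of admissible pairs are admissible. For such a pair, put $e_g(\sigma)=E_{w+\sigma v}(g)$.

Let $h_0$ be the $Q_v$-harmonic extension of $g$. Choose a $Q_v$-orthonormal basis $(\phi_l)$ of $V_0$ that diagonalizes $Q_w$. Its eigenvalues $\lambda_l$ lie in $[0,1]$. With $m_l=Q_w(h_0,\phi_l)$, computed coordinatewise, the $Q_{w+\sigma v}$-harmonic extension is $h_0-\sum_l\phi_l m_l/(\lambda_l+\sigma)$. Hence, for $\sigma\in\mathbb C\setminus[-1,0]$,

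$$e_g(\sigma)=Q_w(h_0)+\sigma E_v(g)-\sum_l\frac{\|m_l\|^2}{\lambda_l+\sigma}. \tag{4}$$

Thus $e_g$ is nondecreasing on $(0,\infty)$. Comparing term by term gives, for $s>0$,

$$\tfrac12\big(e_g(2s)-e_g(s)\big)\le e_g(4s)-e_g(2s)\le2\big(e_g(2s)-e_g(s)\big). \tag{5}$$

In the next two lemmas, $f$ and $g$ are $\alpha$-close on $A$, and

$$e=e_f+e_g,\qquad \rho=16\,\alpha^{\sqrt s/32}.$$

**Lemma 3.2.** *If $0<s\le1$ and $\rho\le2$, then every admissible pair satisfies*

$$|e_f(2s)-e_g(2s)|\le\rho\,\big(e(2s)-e(s)\big).$$

*Proof.* By symmetry, assume $e_g(s)\le e_f(s)$. For $h\in\{f,g\}$ define

$$P_h(\zeta)=\frac{e_h(s+\zeta^2)-e_g(s)}{\zeta}.$$

By (4), $P_h$ is a nonnegative combination of $1/\zeta$, $\zeta$, and the functions $1/(\zeta+(\lambda_l+s)/\zeta)$. So $\operatorname{Re}P_h\ge0$ when $\operatorname{Re}\zeta>0$. Also $P_g(\sqrt s)\ge\sqrt s\,E_v(g)$.

Let $\zeta=\mathrm iy$ with $y\in[2,3]$. Then $\sigma=s+\zeta^2$ lies in $[-9,-3]$, and $e_h(\sigma)=-E_{|\sigma|v-w}(h)$. The weights $|\sigma|v-w$ lie between $2v$ and $10v$, so (3) gives

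$$|P_f(\zeta)-P_g(\zeta)|\le5\alpha E_v(g)\le\frac{5\alpha}{\sqrt s}\,P_g(\sqrt s).$$

Since $(5\alpha/\sqrt s)^{\sqrt s/32}\le\rho/8\le1/4$, Lemma A.2 applies at $\zeta_0=\sqrt s$. It yields $|e_f(2s)-e_g(2s)|\le\rho\,(e_g(2s)-e_g(s))$, which implies the claim. ∎

To each admissible pair associate the form

$$T_{w,v}(h)=Q_{w+4sv}(h)-E_{w+2sv}(h|_A).$$

It dominates $2sQ_v$, so it is positive semidefinite, and positive definite on $V_0$. Let $\mathcal C_s$ be the convex cone of nonempty finite sums of these forms.

**Lemma 3.3.** *Suppose $0<s\le1/2$ and $\rho\le1/9$. Then $|E_T(f)-E_T(g)|\le9\rho E_T(g)$ for all $T\in\mathcal C_s$. Moreover, every admissible pair satisfies*

$$e_f(2s)-e_g(2s)\le12\rho\,\big(e_g(2s)-e_g(s)\big). \tag{6}$$

*Proof.* Let $T=\sum_l T_{w_l,v_l}$. Write $e_h^l$ and $e^l$ for the energies of $(w_l,v_l)$, and $e_h$ and $e$ for those of $\sum_l(w_l,v_l)$. Then

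$$E_T(h)=e_h(4s)-\sum_l e_h^l(2s).$$

Put $S=E_T(f)+E_T(g)$. Superadditivity, at $2s$ and at $4s$ respectively, gives

$$S\ge e(4s)-e(2s),\qquad S\ge\sum_l\big(e^l(4s)-e^l(2s)\big).$$

Apply Lemma 3.2 to the sum with parameter $2s$, and to each summand with parameter $s$. Together with (5), this gives $|E_T(f)-E_T(g)|\le3\rho S$. Since $3\rho\le1/3$, we get $S\le3E_T(g)$, and the first claim follows.

For a single pair, the same estimates give

$$e_f(2s)-e_g(2s)\le2\rho S\le6\rho\,\big(e_g(4s)-e_g(2s)\big).$$

Now (5) implies (6). ∎

The next lemma turns closeness of energies into a single extension that nearly preserves every form in the cone.

**Lemma 3.4.** *Let $\mathcal C$ be a convex cone of real positive semidefinite forms, each positive definite on $V_0$. Let $g:X\to\mathbb R^M$, $f:A\to\mathbb R^m$ and $\delta\in(0,1]$. Suppose that*

$$|E_T(f)-E_T(g|_A)|\le2^{-130/\delta}E_T(g|_A)\qquad\text{for all }T\in\mathcal C.$$

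*Then there is $\Phi:X\to\mathbb R^M\oplus\mathbb R^m$, equal to $(0,f)$ on $A$, such that*

$$e^{-20\delta}T(g)\le T(\Phi)\le e^{20\delta}T(g)\qquad\text{for all }T\in\mathcal C.$$

*Proof.* We move the values on $A$ along the path $p_t$, with velocity $q_t$:

$$p_t=(\cos t\cdot g|_A,\ \sin t\cdot f),\qquad q_t=(-\sin t\cdot g|_A,\ \cos t\cdot f),\qquad 0\le t\le\pi/2.$$

Let $\Phi$ be any extension of $p_t$. We claim that some extension $V$ of $q_t$ satisfies

$$\pm\tfrac1\delta T(V,\Phi)+\tfrac1{24}T(V)\le6T(\Phi) \tag{7}$$

for both signs and all $T\in\mathcal C$.

Each constraint is convex and coercive on the affine space of extensions. By compactness, it suffices to satisfy finitely many of them. By convex separation, it then suffices to satisfy each convex combination of them separately. Such a combination reads

$$\tfrac1\delta D(V,\Phi)+\tfrac1{24}W(V)\le6W(\Phi),\qquad W=T_1+T_2,\quad D=T_1-T_2, \tag{8}$$

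where $T_1,T_2\in\mathcal C\cup\{0\}$ and $W\in\mathcal C$. Appendix B solves (8), which proves the claim.

From (7) we have $|T(V,\Phi)|\le6\delta T(\Phi)$ and $T(V)\le144\,T(\Phi)$. The map $\Phi'=\cos\tau\cdot\Phi+\sin\tau\cdot V$ extends $p_{t+\tau}$ and satisfies

$$|T(\Phi')-T(\Phi)|\le(12\delta\tau+144\tau^2)\,T(\Phi).$$

Start from $(g,0)$ and take $n$ steps of size $\tau=\pi/(2n)$. The resulting upper and lower bounds on the total factor tend to $e^{\pm6\pi\delta}$ as $n\to\infty$, and they do not depend on $T$. Since $6\pi<20$, a large $n$ suffices. ∎

*Proof of Theorem 3.1.* First work on a finite set $X$ with $A\subseteq X\subset\mathbb R^M$. Let $g$ be the identity, $s=\eta/4$ and $\delta=\gamma/20$. Then $\rho\le16\cdot2^{-3125/\gamma}$, so

$$9\rho\le2^{-130/\delta},\qquad12\rho\le\gamma/2\le1-\kappa.$$

Lemmas 3.3 and 3.4 give $\Phi$, equal to $(0,f)$ on $A$, with

$$\kappa T(g)\le T(\Phi)\le\kappa^{-1}T(g)\qquad(T\in\mathcal C_s). \tag{9}$$

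Set $(R,F)=\sqrt\kappa\,\Phi$.

We next find $h:X\to\ell_2$, equal to the identity on $A$, such that

$$\Big|\kappa\|\Delta\Phi\|^2+(1-\kappa)\|\Delta h\|^2-\|\Delta x\|^2\Big|\le4s\|\Delta x\|^2\quad\text{for all pairs.} \tag{10}$$

The arrays $(\|\Delta h\|^2)$ are exactly the squared Euclidean distance arrays with the prescribed entries on $A$. They form a closed convex set, and (10) asks that this set meet a compact box. If it does not, strict separation gives weights $w$ with

$$\kappa Q_w(\Phi)+(1-\kappa)\inf_hQ_w(h)>Q_w(g)+4sQ_v(g), \tag{11}$$

where $v=|w|$. The inequality is strict, so we may increase $v$ slightly to make it positive. The infimum is finite, and any function in $V_0$ can be appended to $h$ as a new coordinate. Hence $Q_w\ge0$ on $V_0$, and $(w,v)$ is admissible.

Now $\inf_hQ_w(h)\le e_g(s)$. Applying (9) to $T_{w,v}$ gives

$$\kappa Q_w(\Phi)\le\kappa Q_{w+4sv}(\Phi)\le Q_{w+4sv}(g)-e_g(2s)+\kappa e_f(2s).$$

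So the left side of (11) is at most

$$Q_{w+4sv}(g)+\kappa\big(e_f(2s)-e_g(2s)\big)-(1-\kappa)\big(e_g(2s)-e_g(s)\big).$$

By (6), this is at most $Q_{w+4sv}(g)$, which contradicts (11). Thus $h$ exists, and $H=\sqrt{1-\kappa}\,h$ gives properties 1 and 2.

For property 3, we show that $\|\Delta\Phi\|^2\ge\kappa\|\Delta x\|^2$. For a pair inside $A$, this follows from $\alpha\le\gamma$. For any other pair, take $w=0$ and let $v$ decrease to the indicator of that pair. Then $E_v$ tends to $0$, because an extension may give the two points the same value. So $T_{0,v}$ tends to $4s$ times the squared difference on the pair, and (9) gives the inequality. Consequently,

$$\|\Delta H\|^2\le(1+\eta-\kappa^2)\|\Delta x\|^2\le(\eta+2\gamma)\|\Delta x\|^2.$$

Finally, we pass to all of $\mathbb R^M$. Write $H=(H_1,H_2)$, where $H_1$ consists of the first $M$ coordinates. Take as variables the values $F(x),R(x),H_1(x)$ and the inner products $\langle H_2(x),H_2(y)\rangle$. Properties 1 and 2 bound each variable independently of $X$. Properties 1–3 and positive semidefiniteness of the kernel are closed conditions, each involving finitely many points. Tychonoff's theorem gives a solution on all of $\mathbb R^M$. Its kernel is realized by a Lipschitz map into a Hilbert space. The range of that map is separable, so we may take the space to be $\ell_2$. ∎

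### 3.2 The splitter network

**Problem statement.** We now solve the embedding problem of Section 2.

**Theorem 3.5.** *There is an absolute constant $C$ such that, for each $\varepsilon\in(0,1/2]$, some randomized anytime algorithm has $\beta(j)\le2^{C/\sqrt\varepsilon}\log j$ for all $j\ge2$. On every finite or infinite sequence, it succeeds with probability at least $1-\varepsilon$.*

Set $\eta=\varepsilon/3$, and let $u_0$ be the least power of two that is at least $3000\,C_0/\sqrt\eta$. The *levels* are $u=u_0,2u_0,4u_0,\dots$, with parameters

$$\eta_u=\frac{\eta\,u_0}{12u},\qquad\gamma_u=\frac1{200}\sqrt{\frac{u_0}u},\qquad\kappa_u=e^{-\gamma_u},\qquad\alpha_u=2^{-u/4}.$$

These satisfy $\alpha_u\le2^{-C_0/(\gamma_u\sqrt{\eta_u})}$. A *stream* is a sequence of vectors whose first term is $0$. Recall that $n_k=2^{2^k}$.

> **Algorithm 1: Split$(k,u)$.**
> *Input:* a stream $(z_j)$ in $\mathbb R^M$.
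> *Output:* a head stream in $\mathbb R^{2^{k+u}}$, a rest stream in $\mathbb R^M$, and a leak stream in $\ell_2$.
>
> 1. Draw a fresh matrix $G$ as in (1), with $2^{k+u}$ rows.
> 2. At times $j\le n_k$, output $\big(\sqrt{\kappa_u}\,Gz_j,\ 0,\ \sqrt{1-\kappa_u}\,z_j\big)$.
> 3. After time $n_k$, let $A=\{z_j:j\le n_k\}$. If $G$ is $\alpha_u$-close to the identity on $A$, fix $F,R,H$ from Theorem 3.1 with parameters $\eta_u,\gamma_u$. Output $(F(z_j),R(z_j),H(z_j))$ at all later times.
> 4. Otherwise the splitter *fails*, and continues to use the formula in step 2.

The maps in step 3 are chosen as a fixed function of $(A,G)$. By property 1, they agree with the outputs already produced. A splitter that does not fail therefore satisfies properties 2 and 3 for *all* pairs of times. In every case, a zero input produces zero outputs, because $0\in A$.

Divide the input coordinates into blocks $x^u$. The block $x^{u_0}$ consists of the first $2^{u_0}$ coordinates. For $u>u_0$, the block $x^u$ consists of those with indices in $(2^{u/2},2^u]$.

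> **Algorithm 2: Round.**
> *Input:* a stream with $x_j\in\mathbb R^j$.
> *Output:* a stream $y$ and a leftover stream $x'$.
>
> Maintain a stream $z^{u,i}$ for every level $u$ and every $i\ge0$, as follows.
>
> 1. Feed $z^{2u,i}$ to Split$((4i+4)u,u)$. Call its rest $r^{u,i}$.
> 2. Feed the head from step 1 to Split$((4i+2)u,u)$. Call the new rest $\tilde r^{u,i}$ and the new head $f^{u,i}$.
> 3. Set $z^{u,0}=f^{u,0}\oplus x^u$, $\;z^{u,2i+1}=\tilde r^{u,i}$, and $z^{u,2i+2}=r^{u,i}\oplus f^{u,i+1}$.
> 4. Output $y=\bigoplus_i z^{u_0,i}$. Let $x'$ be the direct sum of all leaks.

Although there is no top level, each output involves only finitely many splitters. To evaluate the network up to time $j$, choose a level $U$ with $2^U\ge j$ and set all streams at levels above $U$ to zero. The input blocks above $U$ vanish at these times, and splitters preserve zero, so the result does not depend on $U$. Only finitely many streams descend from $z^{U,0}$ and the lower input blocks. The outputs at time $j$ depend only on $x_1,\dots,x_j$.

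**Analysis.** We bound the dimension, the failure probability and the error of one round.

**Lemma 3.6.** *For $j\ge2$, the outputs $y_1,\dots,y_j$ lie in a subspace of dimension at most $8\cdot2^{3u_0}\log j$.*

*Proof.* The dimension $d(u,i)$ of $z^{u,i}$ is determined by a recursion on $i$, and satisfies

$$d(u,0)\le2^{3u}+2^u,\qquad d(u,2i+1)=2^{(4i+5)u},\qquad d(u,2i+2)=d(2u,i)+2^{(4i+7)u}.$$

Induction on the second index gives $d(u,i)\le4\cdot2^{(2i+3)u}$.

We claim that for $i\ge1$, the stream $z^{u,i}$ vanishes through time $n_{2iu}$. Again use induction on the second index. By step 2 of Split, $\tilde r^{u,i}$ vanishes through time $n_{(4i+2)u}$, and $r^{u,i}$ through time $n_{(4i+4)u}$. By induction, $z^{2u,i+1}$ vanishes through time $n_{(4i+4)u}$, and hence so does $f^{u,i+1}$. This proves the claim for the indices $2i+1$ and $2i+2$.

Up to time $j$, the only output streams that can be nonzero are therefore those with $2^{2iu_0}\le\log j$. Summing their dimensions proves the lemma. ∎

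**Lemma 3.7.** *With probability at least $1-\eta^2$, no splitter fails. In that case, for all pairs of times,*

$$\Big|\|\Delta y\|^2+\|\Delta x'\|^2-\|\Delta x\|^2\Big|\le\eta\|\Delta x\|^2,\qquad\|\Delta x'\|^2\le\tfrac12\|\Delta x\|^2.$$

*Proof.* The input of each splitter is independent of its own matrix. By (1) with $\xi=\alpha_u/2$, Split$(k,u)$ fails with probability at most

$$n_k^2\exp\!\big(-2^{k+u/2}/48\big)\le e^{-2^ku}\le2^{-k-u}.$$

Each pair $(k,u)$ occurs at most once, with $k\ge1$ and $u\ge u_0$. The total failure probability is at most $2^{1-u_0}\le\eta^2$.

Suppose that no splitter fails, and fix a pair of times. Put $a_u=\sum_i\|\Delta z^{u,i}\|^2$ and $b_u=\|\Delta x^u\|^2$. Let $\ell_u$ be the sum of the squared differences of the leaks at level $u$. The head passed to each second splitter has at most twice the squared difference of the input to the first. Theorem 3.1 therefore gives

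$$|a_u+\ell_u-b_u-a_{2u}|\le3\eta_ua_{2u},\qquad\ell_u\le3(\eta_u+2\gamma_u)a_{2u}. \tag{12}$$

We have $a_u=0$ for large $u$, and

$$\sum_ub_u=\|\Delta x\|^2,\qquad\sum_u3\eta_u=\frac\eta2,\qquad\sum_u3(\eta_u+2\gamma_u)\le\frac14.$$

Thus $a_u\le e^{\eta/2}\|\Delta x\|^2\le2\|\Delta x\|^2$ at every level. Summing each inequality in (12) over $u$ proves the two claims. ∎

*Proof of Theorem 3.5.* Run $N=\lceil\log(1/\eta)\rceil$ copies of Round in series, with independent randomness. The first receives the input. Each later copy receives the leftover of the preceding one, after online Gram–Schmidt. Output the direct sum $y$ of their $N$ outputs, and discard the last leftover. This is an anytime algorithm.

Condition on the earlier rounds and apply Lemma 3.7 to each round in turn. With probability at least $1-N\eta^2\ge1-\varepsilon$, no splitter fails. For any pair, the squared distance entering round $r$ is then at most $2^{1-r}\|\Delta x\|^2$. Telescoping gives

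$$\Big|\|\Delta y\|^2-\|\Delta x\|^2\Big|\le(2\eta+2^{-N})\|\Delta x\|^2\le\varepsilon\|\Delta x\|^2.$$

By Lemma 3.6, the first $j$ outputs span at most $8N2^{3u_0}\log j=2^{O(1/\sqrt\varepsilon)}\log j$ dimensions. ∎

## 4 Lower bound

**Problem statement.** We show that later points can force the images of the first $j$ points to span many dimensions. The embedding may depend on the entire sequence.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For all $\varepsilon\in(0,1/2]$ and $j\ge2$, there is a finite Euclidean sequence such that, under every $\varepsilon$-embedding into a Hilbert space, the images of its first $j$ points have affine span of dimension at least*

$$c\min\{j,\ 2^{c/\sqrt\varepsilon}\log j\}.$$

**Analysis.** A near-isometry is almost additive on random signed sums of $2^{c/\sqrt\varepsilon}$ basis vectors. The images of these sums therefore lie near the span of the images of the basis. There are many such sums, so that span must be large.

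**Lemma 4.2.** *Let $k=2^l$ with $(2l+2)\sqrt\varepsilon\le1/20$, and let $q\ge32$ be an integer. Let $F$ be an $\varepsilon$-embedding of $\{-1,0,1\}^{kq}$ with $F(0)=0$. Then the images $F(\pm\mathbf e_i)$ of the signed basis vectors span at least $\frac k{12}\log\frac q2$ dimensions.*

*Proof.* Let $L$ be their span, $m=\dim L$, and $P$ the orthogonal projection onto $L^\perp$. Define the odd map

$$\psi(x)=\tfrac12P\big(F(x)-F(-x)\big).$$

Suppose $x$ and $y$ have disjoint supports, each of size $r$. Consider the quadrilateral $0,F(x),F(x+y),F(y)$. The sum of its squared sides minus the sum of its squared diagonals equals $\|F(x+y)-F(x)-F(y)\|^2$. This is at most $4r(1+\varepsilon)-4r(1-\varepsilon)=8\varepsilon r$. Using the same bound for $-x$ and $-y$, we get

$$\|\psi(x+y)-\psi(x)-\psi(y)\|\le\sqrt{8\varepsilon r}.$$

Let $a_t$ be the maximum of $(2^{-t}\,\mathbb E\|\psi(x)\|^2)^{1/2}$ over supports of size $2^t$, where $x$ has independent uniform signs on its support. Then $a_0=0$. On disjoint supports, $\psi(x)$ and $\psi(y)$ are independent and have mean zero. The triangle inequality in $L_2$ therefore gives $a_{t+1}\le a_t+2\sqrt\varepsilon$.

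For $x$ with support of size $k$, the parallelogram law gives $\|F(x)+F(-x)\|^2\le8\varepsilon k$. Hence, on every such support,

$$\big(\mathbb E\|PF(x)\|^2\big)^{1/2}\le(2l+\sqrt2)\sqrt{\varepsilon k}\le\sqrt k/20.$$

Divide the coordinates into $k$ blocks of size $q$, and consider the $(2q)^k$ vectors with exactly one nonzero entry per block. By Markov's inequality, at least half of them satisfy $\|PF(x)\|\le\sqrt k/10$. At most $2^k(2q)^{k/2}$ vectors differ from a given one in at most $k/2$ blocks. We can thus select greedily at least $\frac12(q/2)^{k/2}$ vectors with $\|PF(x)\|\le\sqrt k/10$ that pairwise differ in more than $k/2$ blocks.

These vectors are at least $\sqrt k$ apart. The projections of their images onto $L$ have norm at most $\frac32\sqrt k$ and are at least $(\sqrt{1-\varepsilon}-\frac15)\sqrt k\ge\frac12\sqrt k$ apart. Comparing volumes gives $7^m\ge\frac12(q/2)^{k/2}$. Since $q\ge32$, it follows that $3m\ge\frac k4\log\frac q2$. ∎

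*Proof of Theorem 4.1.* If $j\le64$ or $\varepsilon>1/1600$, take $j$ orthonormal vectors. The usual volume bound gives dimension $\Omega(\log j)$, which suffices for small $c$.

Otherwise, let $K=2^l$ be the largest power of two with $(2l+2)\sqrt\varepsilon\le1/20$. Then $K\ge2^{1/(40\sqrt\varepsilon)-2}$. Let $k$ be the largest power of two with $k\le K$ and $64k+1\le j$, and put $q=\lfloor(j-1)/(2k)\rfloor$. List the points of $\{-1,0,1\}^{kq}$, starting with $0$ and the signed basis vectors. These starting points are all among the first $j$. Lemma 4.2 gives dimension $\Omega(k\log(j/k))$.

If $k<K$, then $k=\Omega(j)$ and the dimension is $\Omega(j)$. If $k=K$, then $\log j\le(1+\log K)\log(j/K)$. The dimension is then $\Omega\big(K\log j/(1+\log K)\big)$, which proves the theorem. ∎

## 5 Discussion and conclusions

For prioritized and anytime embeddings alike, the optimal number of coordinates for the $j$-th point is $\min\{j,\,2^{\Theta(1/\sqrt\varepsilon)}\log j\}$, up to a constant factor. At fixed accuracy, every prefix of a stream can thus be stored within a constant factor of its own worst-case JL dimension, with no vector ever revised. The exponential dependence on accuracy comes from having to accommodate later points. Knowing those points in advance can improve only the constants.

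Our results concern dimension only. The maps in Theorem 3.1 are obtained by compactness, and we prove no bound on the time needed to evaluate them. The anytime guarantee also assumes that the sequence does not depend on earlier outputs. An efficient implementation and the best constant in the exponent remain open.

## Appendix A: The two-constants theorem

We use the following case of the two-constants theorem (Ransford, 1995, Section 4.3). Let $I=\{\mathrm iy:2\le y\le3\}$.

**Theorem A.1.** *Let $B$ be holomorphic on $\{\operatorname{Re}\zeta>0\}$ and continuous on its closure, with $|B|\le1$. If $|B|\le\theta\le1$ on $I$, then for $\zeta_0>0$,*

$$|B(\zeta_0)|\le\theta^\omega,\qquad\omega=\frac1\pi\int_2^3\frac{\zeta_0\,dy}{\zeta_0^2+y^2}.$$

For $\zeta_0\le1$ we have $\omega\ge\zeta_0/32$.

**Lemma A.2.** *Let $P_1,P_2$ be rational functions with nonnegative real part on $\{\operatorname{Re}\zeta>0\}$ and no poles there or on $I$. Let $\zeta_0\in(0,1]$ and $r=\operatorname{Re}P_1(\zeta_0)$. Suppose that $|P_1-P_2|\le\theta r$ on $I$, where $\theta^{\zeta_0/32}\le1/4$. Then*

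$$|P_1(\zeta_0)-P_2(\zeta_0)|\le8\,\theta^{\zeta_0/32}\,r.$$

*Proof.* If $r=0$, the functions agree on $I$ and hence everywhere. Otherwise, put

$$B=\frac r{P_1+\overline{P_1(\zeta_0)}}-\frac r{P_2+\overline{P_1(\zeta_0)}}.$$

Both denominators have real part at least $r$, so both fractions lie in the disc with diameter $[0,1]$. Thus $|B|\le1$ on the half-plane, and the rational function $B$ is continuous on its closure. On $I$ we have $|B|\le|P_1-P_2|/r\le\theta$.

Let $d=P_2(\zeta_0)-P_1(\zeta_0)$. Then $B(\zeta_0)=d/(2(2r+d))$, and Theorem A.1 gives $|d|\le2\theta^{\zeta_0/32}(2r+|d|)$. Rearranging proves the claim. ∎

## Appendix B: The velocity oracle

We solve (8) under the hypotheses of Lemma 3.4. Inside energies we write $g$ for $g|_A$. Put $\theta=2^{-130/\delta}$ and $Z=W+\mathrm iD/\delta$.

**Comparing the energies.** For $h\in\{f,g\}$, let $P_h(\zeta)=E_{\zeta W+\mathrm iD}(h)$. This is a rational function of $\zeta$. For $\operatorname{Re}\zeta>0$, the form is regular, and (2) gives

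$$\operatorname{Re}P_h(\zeta)\ge\operatorname{Re}\zeta\cdot E_W(h)\ge0.$$

At $\zeta=\mathrm iy\in I$, the form equals $\mathrm iT$, where $T=(y+1)T_1+(y-1)T_2$ belongs to $\mathcal C$ and is at most $4W$. It is again regular, and

$$|P_f(\zeta)-P_g(\zeta)|\le\theta E_T(g)\le4\theta E_W(g)\le\frac{4\theta}\delta\operatorname{Re}P_g(\delta).$$

Since $4\theta/\delta\le2^{-128/\delta}$, Lemma A.2 applies at $\zeta_0=\delta$. Dividing its conclusion by $\delta$, we obtain

$$|\Gamma|\le\tfrac12\operatorname{Re}E_Z(g),\qquad\text{where }\Gamma=E_Z(f)-E_Z(g).$$

Write $p=p_t$ and $q=q_t$. Then

$$E_Z(p)=E_Z(g)+\Gamma\sin^2t,\qquad E_Z(q)=E_Z(g)+\Gamma\cos^2t,\qquad E_Z(p,q)=\Gamma\sin t\cos t.$$

With $N=\operatorname{Re}E_Z(p)$, it follows that $|\Gamma|\le N$, and hence

$$\operatorname{Re}E_Z(q)\le2N,\qquad|E_Z(p,q)|\le N/2. \tag{13}$$

**Constructing the velocity.** Let $a_1+\mathrm ia_2$ and $b_1+\mathrm ib_2$ be the $Z$-harmonic extensions of $p$ and $q$, split into real and imaginary parts. The oracle returns

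$$V=b_1+a_2.$$

This extends $q$, because $a_2$ vanishes on $A$. By (2) and (13),

$$W(a_1)+W(a_2)=N,\qquad W(b_1)+W(b_2)\le2N.$$

So $W(V)$ and $W(a_1-b_2)$ are both at most $(1+\sqrt2)^2N\le6N$.

Since $\Phi$ extends $p$, harmonicity gives

$$N=W(a_1,\Phi)-\tfrac1\delta D(a_2,\Phi),\qquad\operatorname{Im}E_Z(p,q)=W(b_2,\Phi)+\tfrac1\delta D(b_1,\Phi).$$

Subtract the first identity from the second. Then (13) and Cauchy–Schwarz give

$$\tfrac1\delta D(V,\Phi)=\operatorname{Im}E_Z(p,q)-N+W(a_1-b_2,\Phi)\le-\frac N2+\sqrt{6N\,W(\Phi)}.$$

Therefore

$$\tfrac1\delta D(V,\Phi)+\tfrac1{24}W(V)\le-\frac N4+\sqrt{6N\,W(\Phi)}\le6W(\Phi),$$

which is (8). ∎
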